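# Large Volatility Matrix Inference: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

Tao, Wang, Yao, and Zou (2011) fit a matrix factor model through the sample variance of daily thresholded realized volatility matrices. Their main theorem gives the convergence rate of this sample variance. Its proof uses six lemmas, one of which imports a moment bound with a long proof of its own. We give a short self-contained proof, moment bound included, under the same sparsity, moment, and sampling conditions. One martingale removes all the microstructure noise, and one application of Itô's product rule handles drift, discretization, and nonsynchronization together. We obtain the published rate whenever it is $O(\log^2 L)$, where $L$ is the number of days, and hence whenever it tends to zero. We also obtain it whenever the sparsity level is bounded. In general the bound has an additional quadratic term, and an example shows that this term cannot be omitted. Under an eigenvalue gap condition, the rate for the factor loadings follows.

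KEY WORDS: Bounded differences; Factor model; Microstructure noise; Nonsynchronized data; Realized volatility; Thresholding.

## 1. INTRODUCTION

Intraday prices make it possible to estimate a volatility matrix for each trading day and then to study these estimates as a time series. The prices are noisy, different assets trade at different times, and the number of assets may be large. Zhang, Mykland, and Aït-Sahalia (2005) dealt with noise by combining two time scales. Wang and Zou (2010) extended that construction to many nonsynchronized assets and regularized it by the thresholding of Bickel and Levina (2008). Tao, Wang, Yao, and Zou (2011), henceforth TWYZ, fitted a matrix factor model to the resulting daily estimates.

The theory in TWYZ rests on their Theorem 1, which compares the sample variance $\bar{\mathcal S}_y$ of the estimated matrices with the sample variance $\bar{\mathcal S}_x$ of the true ones. Most of the difficulty lies in an entrywise moment bound that they quote from Wang and Zou (2010, Theorem 1). The proof of that bound has three propositions, for noise, nonsynchronization, and discretization, and a chain of supporting lemmas. We know of no other proof of the TWYZ theorem under its own conditions. The exponential inequalities of Fan, Li, and Yu (2012) and Tao, Wang, and Zhou (2013) concern related estimators and require bounded coefficients and sub-Gaussian noise. Shen, Yao, and Li (2015) analyze the same factor model, but take the rate for the daily estimates as an assumption.

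This article proves the theorem from the beginning, with one lemma. The lemma is the moment bound, and its proof has two steps.

1. Given the true prices, the estimator has mean exactly equal to its noiseless version. Each noise variable enters only a bounded number of summands, so one martingale inequality controls the difference. We never expand the estimator into price–noise and noise–noise sums, and the noise variance estimator needs no analysis of its own.
2. Itô's product rule writes a noiseless realized covolatility as two small stochastic integrals plus the true covolatility integrated over almost the whole day. No synchronized auxiliary estimator is needed, and the drift is not split off.

The rest of the proof is a scalar inequality for thresholding and the expansion of a square.

The tools are classical. Step 1 is the method of bounded differences (Efron and Stein 1981; McDiarmid 1989; for higher moments, Boucheron et al. 2005), and the cancellation of the noise bias is that of Zhang, Mykland, and Aït-Sahalia (2005). The product rule in Step 2 is familiar from work on nonsynchronous covariation (Hayashi and Yoshida 2011; Dalalyan and Yoshida 2011). The thresholding inequality is of the kind used by Cai and Zhou (2012). Our contribution is to arrange these tools so that the separate calculations of the earlier proof become unnecessary.

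One qualification concerns the statement itself. The rate in TWYZ is $\rho\log^2L$, with $\rho$ defined in (9) below. Under their conditions we prove the bound $(\rho+\rho^2)\log^2L$. We prove their rate when $\rho$ is bounded, which includes every case in which that rate gives consistency, and also when the sparsity level is bounded. Without any such restriction the published statement is false.

Section 2 describes the models and estimators, and Section 3 states the results. Section 4 gives the counterexample, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. METHODOLOGY

### 2.1 Price Model and Observed Data

The log prices $\mathbf X=(X_1,\ldots,X_p)^T$ of $p$ assets follow

$$d\mathbf X(t)=\boldsymbol\mu_t\,dt+\boldsymbol\sigma_t\,d\mathbf W_t, \tag{1}$$

where $\mathbf W$ is a standard Brownian motion in $\mathbb R^p$, and $\boldsymbol\mu$ and $\boldsymbol\sigma$ are continuous and adapted. Write $\boldsymbol\gamma(t)=\boldsymbol\sigma_t\boldsymbol\sigma_t^T=(\gamma_{ij}(t))$. The target on day $\ell$ is

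$$\boldsymbol\Sigma_x(\ell)=\int_{\ell-1}^{\ell}\boldsymbol\gamma(t)\,dt,\qquad \ell=1,\ldots,L.$$

Asset $i$ is observed at nonrandom times $t_{ib}$, increasing in $b$, which we call its ticks. The data are

$$Y_i(t_{ib})=X_i(t_{ib})+\varepsilon_i(t_{ib}). \tag{2}$$

The variables $\varepsilon_i(t_{ib})$ are mutually independent and independent of $\mathbf X$, with mean zero and variance $\eta_i$. Let $n_i(\ell)$ be the number of ticks of asset $i$ in $(\ell-1,\ell]$. Let $n(\ell)$ be its average over $i$, and $n$ the average of $n(\ell)$ over $\ell$.

### 2.2 Realized Volatility Matrix Estimator

Fix a day $\ell$ and an integer $m$, and put $K=\lfloor n(\ell)/m\rfloor$. Consider the $K$ grids

$$\tau^k_u=\ell-1+\frac{u-1}{m}+\frac{k-1}{n(\ell)},\qquad u=0,\ldots,m,\quad k=1,\ldots,K. \tag{3}$$

Let $\tau^k_{i,u}$ be the last tick of asset $i$ at or before $\tau^k_u$, and put $\Delta^k_uY_i=Y_i(\tau^k_{i,u})-Y_i(\tau^k_{i,u-1})$. The averaged realized volatility matrix has entries

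$$\tilde\Sigma_y(\ell)[i,j]=\frac1K\sum_{k=1}^K\sum_{u=1}^m\Delta^k_uY_i\,\Delta^k_uY_j-2m\widehat\eta_i\,1(i=j), \tag{4}$$

where

$$\widehat\eta_i=\frac1{2n_i(\ell)}\sum_{b:\ t_{ib}\in(\ell-1,\ell]}\{Y_i(t_{ib})-Y_i(t_{i,b-1})\}^2. \tag{5}$$

For a threshold $\varpi>0$, the final estimator is

$$\widehat\Sigma_y(\ell)[i,j]=\tilde\Sigma_y(\ell)[i,j]\;1\big(|\tilde\Sigma_y(\ell)[i,j]|\ge\varpi\big). \tag{6}$$

These formulas, like those of TWYZ, call for ticks slightly before the start of the day. We therefore let (1) and (2) hold on $[-1,L]$. To use data from day $\ell$ only, one may sum over $u\ge3$ in (4), replace $2m$ by $2(m-2)$, and use the $n_i(\ell)-1$ within-day returns in (5), with divisor $2\{n_i(\ell)-1\}$. The same proof covers that version.

### 2.3 A Matrix Factor Model

The daily matrices satisfy

$$\boldsymbol\Sigma_x(\ell)=\mathbf A\boldsymbol\Sigma_f(\ell)\mathbf A^T+\boldsymbol\Sigma_0, \tag{7}$$

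where $\mathbf A$ is $p\times r$, the $r\times r$ matrices $\boldsymbol\Sigma_f(\ell)$ are positive definite, and $\boldsymbol\Sigma_0$ is positive definite and constant. Let $\bar{\boldsymbol\Sigma}_x$ and $\bar{\boldsymbol\Sigma}_y$ be the averages of $\boldsymbol\Sigma_x(\ell)$ and $\widehat{\boldsymbol\Sigma}_y(\ell)$ over the $L$ days, and set

$$\bar{\mathcal S}_x=\frac1L\sum_{\ell=1}^L\{\boldsymbol\Sigma_x(\ell)-\bar{\boldsymbol\Sigma}_x\}^2,\qquad \bar{\mathcal S}_y=\frac1L\sum_{\ell=1}^L\{\widehat{\boldsymbol\Sigma}_y(\ell)-\bar{\boldsymbol\Sigma}_y\}^2. \tag{8}$$

The loading estimator $\widehat{\mathbf A}=(\widehat{\mathbf a}_1,\ldots,\widehat{\mathbf a}_r)$ consists of orthonormal eigenvectors for the $r$ largest eigenvalues of $\bar{\mathcal S}_y$, in decreasing order. The factor estimator is $\widehat{\boldsymbol\Sigma}_f(\ell)=\widehat{\mathbf A}^T\widehat{\boldsymbol\Sigma}_y(\ell)\widehat{\mathbf A}$.

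## 3. ASYMPTOTIC THEORY

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letter $C$ denotes constants that do not depend on $n,p,L,m$ or on any running index, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. We use the following conditions.

**(A1)** For some $\delta\in[0,1)$ and a deterministic sparsity level $\pi(p)$, every column $\mathbf x$ of $\mathbf A$ and of $\boldsymbol\Sigma_0$ satisfies $\sum_{i=1}^p|x_i|^\delta\le C\pi(p)$. Here $0^0=0$.

**(A2)** The number $r$ is fixed, $\mathbf A^T\mathbf A=\mathbf I_r$, $\|\boldsymbol\Sigma_0\|_2\le C$, and $\max_{\ell\le L}\Sigma_f(\ell)[h,h]=O_P(\log L)$ for $h=1,\ldots,r$.

**(A3)** For some $\beta\ge2$ and all $i,t,b$,
$$E\,\gamma_{ii}(t)^\beta\le C,\qquad E|\mu_i(t)|^{2\beta}\le C,\qquad E|\varepsilon_i(t_{ib})|^{2\beta}\le C.$$

**(A4)** Uniformly in $i$ and $\ell$, $n_i(\ell)\asymp n$. For each asset, the ticks divide $[-1,L]$ into intervals of length at most $C/n$. Also $m=o(n)$.

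With noise we take $m\asymp n^{1/3}$ and put $e_n=n^{-1/6}$. Without noise we take $m\asymp n^{2/3}$ and put $e_n=n^{-1/3}$. Define

$$\rho=\pi(p)\big[e_n(p^2L)^{1/\beta}\big]^{1-\delta}. \tag{9}$$

*Remark 1.* These are Conditions (A1)–(A4) of TWYZ, except that they require $\beta\ge4$. On three points we follow Wang and Zou (2010), whose theorem TWYZ invoke. The moment condition on the diffusion variance, written there with the symbol $\sigma_{ii}$, refers to $\gamma_{ii}$. The noise is independent across assets. The orders of $m$ are those that produce the stated $e_n$.

**Theorem 1.** Let models (1), (2), and (7) satisfy (A1)–(A4), with $m$ as above and $\varpi\asymp e_n(p^2L)^{1/\beta}\log L$. As $n,p,L\to\infty$,

$$\|\bar{\mathcal S}_y-\bar{\mathcal S}_x\|_2=O_P\big((\rho+\rho^2)\log^2L\big). \tag{10}$$

If $\rho=O(1)$ or $\pi(p)=O(1)$, then

$$\|\bar{\mathcal S}_y-\bar{\mathcal S}_x\|_2=O_P\Big(\pi(p)\big[e_n(p^2L)^{1/\beta}\big]^{1-\delta}\log^2L\Big). \tag{11}$$

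*Remark 2.* Equation (11) is Theorem 1 of TWYZ. They state no restriction on $\rho$, but the term $\rho^2\log^2L$ is present in their proof and is dropped in its last step. Section 4 shows that it cannot always be dropped. Nothing informative is lost: we always have $\|\bar{\mathcal S}_x\|_2=O_P(\log^2L)$, so when $\rho\to\infty$ the rate in (11) is of larger order than the matrix being estimated.

**Theorem 2.** Assume the conditions under which (10) holds. Suppose that the eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$ of $\bar{\mathcal S}_x$ satisfy $\lambda_j-\lambda_{j+1}\ge c>0$ for $j\le r$. Rotate $\mathbf A$ and $\boldsymbol\Sigma_f$ in (7) so that the columns $\mathbf a_j$ of $\mathbf A$ are the leading eigenvectors of $\bar{\mathcal S}_x$, and choose signs so that $\mathbf a_j^T\widehat{\mathbf a}_j\ge0$. Then

$$\|\mathbf A^T\widehat{\mathbf A}-\mathbf I_r\|_2\le\|\widehat{\mathbf A}-\mathbf A\|_2=O_P(\rho\log^2L).$$

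The error $\mathbf R_\ell=\widehat{\boldsymbol\Sigma}_f(\ell)-\boldsymbol\Sigma_f(\ell)-\mathbf A^T\boldsymbol\Sigma_0\mathbf A$ is $O_P(\rho\log^3L)$ uniformly in $\ell$. It is $O_P(\rho\log^2L)$ for any day with $\|\boldsymbol\Sigma_f(\ell)\|_2=O_P(1)$, and uniformly in $\ell$ if $\lambda_1=O_P(1)$.

*Remark 3.* Theorem 2 of TWYZ states the rate $\rho\log^2L$ for $\mathbf R_\ell$ without either proviso, and we do not prove it in that generality. The first proviso holds automatically for a fixed day if the factor process does not change with $n,p,L$, and for every day if that process is also stationary.

## 4. AN EXAMPLE

We show that (11) can fail under (A1)–(A4) with $\pi(p)=\log p$, one of the two typical choices named in TWYZ. The idea is to place many entries at the threshold, so that a small movement of the factor switches them on and off.

Let $s\to\infty$ through powers of 2. Take
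$$p=2^s,\quad L=s,\quad r=1,\quad \delta=0,\quad \beta=4,\quad \varpi=s^{-1/2}.$$
There is no drift and no noise. All assets are observed at the multiples of $1/n$, where $n$ is chosen so that $n^{-1/3}(p^2L)^{1/4}\log L\asymp\varpi$.

Let $\mathbf H$ be Sylvester's Hadamard matrix of order $s$, padded with zeros to size $p\times p$. It is symmetric with norm $\sqrt s$, and its leading block has $s^2/2+O(s)$ entries equal to each of $1$ and $-1$. Let $\mathbf A$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero. Put

$$\Sigma_f(\ell)=2+(-1)^\ell,\qquad \boldsymbol\Sigma_0=4\mathbf I_p+\varpi\mathbf H-2\mathbf A\mathbf A^T.$$

The eigenvalues of $\boldsymbol\Sigma_0$ lie in $[1,5]$, each of its columns has at most $s\asymp\log p$ nonzero entries, and
$$\boldsymbol\Sigma_x(\ell)=4\mathbf I_p+\varpi\mathbf H+(-1)^\ell\mathbf A\mathbf A^T.$$
For $t\in[\ell-1,\ell]$ and $\ell=0,\ldots,L$, take $\boldsymbol\sigma_t=\{6(t-\ell+1)(\ell-t)\boldsymbol\Sigma_x(\ell)\}^{1/2}$. Then (A1)–(A4) hold, and $\bar{\mathcal S}_x=\mathbf A\mathbf A^T$ has norm 1.

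By Lemma A.1 in the Appendix and a union bound, the largest error of $\tilde{\boldsymbol\Sigma}_y(\ell)$ over the leading $s\times s$ block and all days is $O_P(e_n(s^2L)^{1/4})=o_P(1/s)$. An off-diagonal entry of $\boldsymbol\Sigma_x(\ell)$ in this block has modulus $\varpi+1/s$ if $H_{ij}=(-1)^\ell$, and $\varpi-1/s$ otherwise. With probability tending to one, thresholding therefore keeps exactly the off-diagonal entries of the first kind. On that event, uniformly in $\ell$,

$$\mathbf A^T\widehat{\boldsymbol\Sigma}_y(\ell)\mathbf A=(-1)^\ell\sqrt s/2+O(1),$$

and hence

$$\|\bar{\mathcal S}_y\|_2\ge\frac1L\sum_{\ell=1}^L\big[\mathbf A^T\{\widehat{\boldsymbol\Sigma}_y(\ell)-\bar{\boldsymbol\Sigma}_y\}\mathbf A\big]^2=\frac s4+O(\sqrt s).$$

Here $\rho\asymp\sqrt s/\log s$. The rate in (11) is thus $\sqrt s\log s=o(s)$, while $\rho^2\log^2L\asymp s$. So (11) fails and (10) is attained.

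## 5. CONCLUSIONS

Under (A1)–(A4), the convergence rate of $\bar{\mathcal S}_y$ follows from one martingale in the noise, one integration by parts, and elementary matrix inequalities. The argument gives the published rate when $\rho$ or $\pi(p)$ is bounded, and it identifies the extra term needed in general. We have not revisited the third theorem of TWYZ, which concerns the autoregression fitted to the estimated factors.

## APPENDIX: PROOFS OF THEOREMS

For a random variable $Z$, write $\|Z\|_{(q)}=(E|Z|^q)^{1/q}$. Throughout, $n$ is large.

We use the Burkholder–Davis–Gundy inequality $\|M_T\|_{(q)}\le C_q\|[M]_T^{1/2}\|_{(q)}$ for $q\ge2$. It holds for discrete martingales (Burkholder 1973) and for continuous local martingales (Revuz and Yor 1999, Chap. IV) that start at zero. Together with Minkowski's inequality it gives, for martingale differences $d_b$ and predictable $H$,

$$\Big\|\sum_b d_b\Big\|_{(q)}\le C_q\Big(\sum_b\|d_b\|_{(q)}^2\Big)^{1/2}, \tag{A.1}$$

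$$\Big\|\int H\,dX_i\Big\|_{(q)}\le\int\|H_t\mu_i(t)\|_{(q)}\,dt+C_q\Big(\int\|H_t\gamma_{ii}(t)^{1/2}\|_{(q)}^2\,dt\Big)^{1/2}.$$

Apply the second inequality with $q=2\beta$ and $H$ an indicator, and then with $q=\beta$ and the Cauchy–Schwarz inequality. Under (A3), for $|t-t'|\le2$ and for $H$ vanishing outside an interval of length 2, we obtain

$$\|X_i(t)-X_i(t')\|_{(2\beta)}\le C|t-t'|^{1/2},\qquad \Big\|\int H\,dX_i\Big\|_{(\beta)}\le C\sup_t\|H_t\|_{(2\beta)}. \tag{A.2}$$

**Lemma A.1.** Under models (1)–(2) and Conditions (A3)–(A4), for all $i,j,\ell$,

$$\big\|\tilde\Sigma_y(\ell)[i,j]-\Sigma_x(\ell)[i,j]\big\|_{(\beta)}\le C\Big(\frac1{\sqrt m}+\frac mn+\frac m{\sqrt n}\Big).$$

The last term is absent if there is no noise. For the choices of $m$ in Section 3, the bound is therefore $Ce_n$.

*Proof.* Let $F=\tilde\Sigma_y(\ell)[i,j]$, and let $F^0$ be the same statistic computed from $\mathbf X$ in place of $\mathbf Y$. Without noise, $F=F^0$ and Step 1 is not needed.

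*Step 1: $\|F-F^0\|_{(\beta)}\le Cm/\sqrt n$.* By (4) and (5), $F$ is a linear combination of at most $Cn$ products of two returns. The coefficients are $1/K$ and $-m/n_i(\ell)$, both of modulus at most $Cm/n$. By (A.2), (A3), and the Cauchy–Schwarz inequality, each product has $\|\cdot\|_{(\beta)}$ norm at most $C$.

Since $C/n<1/m$, every return joins two distinct ticks. Given $\mathbf X$, each product therefore has mean equal to its noiseless version plus $2\eta_i1(i=j)$. When $i=j$, the coefficients sum to $m-m=0$. Hence $E(F\mid\mathbf X)=F^0$ in all cases.

The points (3) are at least $1/n(\ell)$ apart, and each lies within $C/n$ of its previous tick. A given tick thus serves at most $C$ of these points. Each point is an endpoint of at most two grid intervals, and each tick enters at most two squares in (5). So each noise variable occurs in at most $C$ of the products.

List the noise variables occurring in $F$ as $\xi_1,\ldots,\xi_N$, where $N\le Cn$. Put $\mathcal G_b=\sigma(\mathbf X,\xi_1,\ldots,\xi_b)$ and
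$$d_b=E(F\mid\mathcal G_b)-E(F\mid\mathcal G_{b-1}),$$
so that $F-F^0=\sum_{b=1}^Nd_b$. By independence, a product not containing $\xi_b$ contributes nothing to $d_b$. Thus $\|d_b\|_{(\beta)}\le Cm/n$, and (A.1) gives the claim.

*Step 2: $\|F^0-\Sigma_x(\ell)[i,j]\|_{(\beta)}\le C(m^{-1/2}+m/n)$.* By (A.2), each squared return in the noiseless version of (5) has norm at most $C/n$. The correction term in $F^0$ therefore has norm at most $Cm/n$. The rest of $F^0$ is an average over $k$, so it suffices to treat one grid. We drop the superscript $k$.

Let $I_u=(\tau_{i,u-1},\tau_{i,u}]$ and $J_u=(\tau_{j,u-1},\tau_{j,u}]$, and put
$$P_u(t)=\int_{-1}^t1_{I_u}\,dX_i,\qquad Q_u(t)=\int_{-1}^t1_{J_u}\,dX_j.$$
Applying Itô's product rule to $P_uQ_u$ and summing over $u$ gives

$$\sum_{u=1}^m\Delta_uX_i\,\Delta_uX_j=\int\Big(\sum_u1_{I_u}Q_u\Big)dX_i+\int\Big(\sum_u1_{J_u}P_u\Big)dX_j+\int_B\gamma_{ij}(t)\,dt, \tag{A.3}$$

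where $B=\bigcup_u(I_u\cap J_u)$.

The $I_u$ are disjoint, and so are the $J_u$. At any time, each of the first two integrands is therefore zero or a single price increment over an interval of length at most $C/m$. By the two inequalities in (A.2), both stochastic integrals have norm at most $Cm^{-1/2}$.

Next, $B$ contains every interval $(\tau_{u-1},\tau_u-C/n]$ and is contained in $(\tau_0-C/n,\tau_m]$. The interval $(\tau_0,\tau_m]$ is day $\ell$ shifted by at most $1/m$. So the symmetric difference of $B$ and $(\ell-1,\ell]$ has measure at most $C(m/n+1/m)$. Since $|\gamma_{ij}|\le(\gamma_{ii}+\gamma_{jj})/2$, Condition (A3) shows that the last term in (A.3) is within $C(m/n+1/m)$ of $\Sigma_x(\ell)[i,j]$ in norm. ∎

### Proof of Theorem 1

Put
$$G=\max_\ell\|\boldsymbol\Sigma_f(\ell)\|_2,\qquad D=\max_\ell\|\widehat{\boldsymbol\Sigma}_y(\ell)-\boldsymbol\Sigma_x(\ell)\|_2.$$
Bounding the norm of $\boldsymbol\Sigma_f(\ell)$ by its trace, (A2) gives $G=O_P(\log L)$.

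By Lemma A.1 and Markov's inequality, all entries of all the $\tilde{\boldsymbol\Sigma}_y(\ell)$ are within $\varpi/2$ of their targets, except with probability at most $Cp^2L(e_n/\varpi)^\beta=O(\log^{-\beta}L)\to0$. We work on this event.

If $|y-x|\le\varpi/2$, then

$$\big|y\,1(|y|\ge\varpi)-x\big|\le\min(|x|,2\varpi)\le|x|^\delta(2\varpi)^{1-\delta}. \tag{A.4}$$

Indeed, if $y$ is kept, the error is at most $\varpi/2\le|x|$. If $y$ is discarded, the error is $|x|\le3\varpi/2$.

The rows of $\mathbf A$ have Euclidean norm at most 1, so (7) gives $|\Sigma_x(\ell)[i,j]|\le|\Sigma_0[i,j]|+G\sum_h|A[j,h]|$. By (A1) and the subadditivity of $x\mapsto|x|^\delta$,
$$\sum_j|\Sigma_x(\ell)[i,j]|^\delta\le C\pi(p)(1+G^\delta).$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Summing (A.4) along a row therefore yields

$$D\le C\pi(p)(1+G^\delta)\varpi^{1-\delta}=O_P(\rho\log L). \tag{A.5}$$

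For symmetric $\mathbf M_1,\ldots,\mathbf M_L$ with average $\bar{\mathbf M}$, let $\mathcal C(\mathbf M)$ be the $Lp\times p$ matrix obtained by stacking the blocks $L^{-1/2}(\mathbf M_\ell-\bar{\mathbf M})$. The map $\mathcal C$ is linear and annihilates constant sequences. Since $\mathcal C(\mathbf M)^T\mathcal C(\mathbf M)=L^{-1}\sum_\ell\mathbf M_\ell^2-\bar{\mathbf M}^2$, we have $\|\mathcal C(\mathbf M)\|_2\le\max_\ell\|\mathbf M_\ell\|_2$.

Take $\mathbf U=\mathcal C(\boldsymbol\Sigma_x)=\mathcal C(\mathbf A\boldsymbol\Sigma_f\mathbf A^T)$ and $\mathbf V=\mathcal C(\widehat{\boldsymbol\Sigma}_y-\boldsymbol\Sigma_x)$. Then $\bar{\mathcal S}_x=\mathbf U^T\mathbf U$ and $\bar{\mathcal S}_y=(\mathbf U+\mathbf V)^T(\mathbf U+\mathbf V)$. With $\lambda_1=\|\bar{\mathcal S}_x\|_2$, we have $\|\mathbf U\|_2=\lambda_1^{1/2}\le G$ and $\|\mathbf V\|_2\le D$. Hence

$$\|\bar{\mathcal S}_y-\bar{\mathcal S}_x\|_2\le2\lambda_1^{1/2}D+D^2\le2GD+D^2. \tag{A.6}$$

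Together with (A.5), this proves (10), and also (11) when $\rho=O(1)$.

Finally, let $\pi(p)=O(1)$. Every entry of $\boldsymbol\Sigma_x(\ell)$ has modulus at most $G+\|\boldsymbol\Sigma_0\|_2$, so this quantity may replace $2\varpi$ in the last member of (A.4). The same row sum then gives $D=O_P(\log L)$. Combining this with (A.5), we get $D^2=O_P(\rho\log^2L)$, and (11) follows. ∎

### Proof of Theorem 2

The range of $\bar{\mathcal S}_x$ lies in the column space of $\mathbf A$, and the two coincide because $\lambda_r\ge c$. So the rotation in the statement exists. It changes neither $G$ nor $D$.

We use the usual Davis–Kahan argument, in the form given by Yu, Wang, and Samworth (2015). Let $\zeta=\|\bar{\mathcal S}_y-\bar{\mathcal S}_x\|_2$, let $\widehat\lambda_j$ be the $j$th largest eigenvalue of $\bar{\mathcal S}_y$, and let $\theta_j\in[0,\pi/2]$ be the angle between $\mathbf a_j$ and $\widehat{\mathbf a}_j$. Weyl's inequality gives $|\widehat\lambda_j-\lambda_j|\le\zeta$. For $j\le r$, the gap condition then gives

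$$c\sin\theta_j\le\|(\bar{\mathcal S}_x-\lambda_j\mathbf I_p)\widehat{\mathbf a}_j\|_2=\|(\bar{\mathcal S}_x-\bar{\mathcal S}_y)\widehat{\mathbf a}_j+(\widehat\lambda_j-\lambda_j)\widehat{\mathbf a}_j\|_2\le2\zeta.$$

Since $\|\widehat{\mathbf a}_j-\mathbf a_j\|_2\le\sqrt2\sin\theta_j$ and $r$ is fixed, (A.6) implies

$$\|\widehat{\mathbf A}-\mathbf A\|_2\le C\min(1,\zeta)\le C(1+\lambda_1^{1/2})D.$$

This is $O_P(\rho\log^2L)$ by (A.5) and $\lambda_1^{1/2}\le G$. Because $\mathbf A^T\widehat{\mathbf A}-\mathbf I_r=\mathbf A^T(\widehat{\mathbf A}-\mathbf A)$, the first assertion follows.

By (7), $\mathbf R_\ell=\widehat{\mathbf A}^T\widehat{\boldsymbol\Sigma}_y(\ell)\widehat{\mathbf A}-\mathbf A^T\boldsymbol\Sigma_x(\ell)\mathbf A$. Therefore

$$\|\mathbf R_\ell\|_2\le D+2\|\boldsymbol\Sigma_x(\ell)\|_2\|\widehat{\mathbf A}-\mathbf A\|_2\le C\big(1+\|\boldsymbol\Sigma_f(\ell)\|_2\big)\big(1+\lambda_1^{1/2}\big)D.$$

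Each factor in parentheses is at most $1+G=O_P(\log L)$, and each proviso in the theorem makes one of them $O_P(1)$. The remaining assertions now follow from (A.5). ∎

## REFERENCES

Bickel, P. J., and Levina, E. (2008), "Covariance Regularization by Thresholding," *The Annals of Statistics*, 36, 2577–2604.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005), "Moment Inequalities for Functions of Independent Random Variables," *The Annals of Probability*, 33, 514–560.

Burkholder, D. L. (1973), "Distribution Function Inequalities for Martingales," *The Annals of Probability*, 1, 19–42.

Cai, T. T., and Zhou, H. H. (2012), "Optimal Rates of Convergence for Sparse Covariance Matrix Estimation," *The Annals of Statistics*, 40, 2389–2420.

Dalalyan, A., and Yoshida, N. (2011), "Second-Order Asymptotic Expansion for a Non-Synchronous Covariation Estimator," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 748–789.

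Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Fan, J., Li, Y., and Yu, K. (2012), "Vast Volatility Matrix Estimation Using High-Frequency Data for Portfolio Selection," *Journal of the American Statistical Association*, 107, 412–428.

Hayashi, T., and Yoshida, N. (2011), "Nonsynchronous Covariation Process and Limit Theorems," *Stochastic Processes and Their Applications*, 121, 2416–2454.

McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics, 1989*, Cambridge: Cambridge University Press, pp. 148–188.

Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Shen, K., Yao, J., and Li, W. K. (2015), "Forecasting High-Dimensional Realized Volatility Matrices Using a Factor Model," arXiv:1504.03454.

Tao, M., Wang, Y., Yao, Q., and Zou, J. (2011), "Large Volatility Matrix Inference via Combining Low-Frequency and High-Frequency Approaches," *Journal of the American Statistical Association*, 106, 1025–1040.

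Tao, M., Wang, Y., and Zhou, H. H. (2013), "Optimal Sparse Volatility Matrix Estimation for High-Dimensional Itô Processes With Measurement Errors," *The Annals of Statistics*, 41, 1816–1864.

Wang, Y., and Zou, J. (2010), "Vast Volatility Matrix Estimation for High-Frequency Financial Data," *The Annals of Statistics*, 38, 943–978.

Yu, Y., Wang, T., and Samworth, R. J. (2015), "A Useful Variant of the Davis–Kahan Theorem for Statisticians," *Biometrika*, 102, 315–323.

Zhang, L., Mykland, P. A., and Aït-Sahalia, Y. (2005), "A Tale of Two Time Scales: Determining Integrated Volatility With Noisy High-Frequency Data," *Journal of the American Statistical Association*, 100, 1394–1411.
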